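# Bias corrections of unbounded order for the gamma kernel density estimator on the semi-infinite interval

Claude

*Autonomous unpublished manuscript*

**Abstract**

The additive bias correction of order $p$ combines gamma kernel density estimators (KDEs) with smoothing parameters $\beta/a_1,\dots,\beta/a_p$. For fixed $p$ and $a_k$'s and a sufficiently regular density, its mean integrated squared error (MISE) is known to attain the order $O(n^{-4p/(4p+1)})$. We let $p$ and the $a_k$'s be arbitrary. Every such correction is shown to be an average of dilations of one explicit infinite-order kernel. This kernel is bounded on $L^2$ and reproduces all functions whose Hankel transform vanishes above its cut-off. For every square integrable density, we obtain a finite sample MISE bound with an absolute constant, however large the weights of the combination are. For bounded densities, a single data-driven estimator of order $\lceil4\log n\rceil$ attains the usual rate for each weighted Sobolev smoothness of at least $1/2$, and the rate $n^{-1}$ in the band-limited case. Over Erlang mixtures with a given scale, the best maximal MISE among all additive corrections with nonrandom parameters is of order $n^{-1}(\log n)^{1/2}$, and is asymptotically $\sqrt2$ times the minimax risk. For fixed $p$, coinciding $a_k$'s minimize the asymptotic MISE.

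Keywords: nonparametric density estimation; asymmetric kernel; infinite-order bias correction; Hankel transform; minimax risk;
MSC: 62G07; 62G20

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$. On the real line, a kernel density estimator (KDE) with a kernel of order $2p$ has mean integrated squared error (MISE) of order $O(n^{-4p/(4p+1)})$ when $f$ is smooth enough. Such a kernel can be built by combining $p$ bandwidths (Schucany and Sommers (1977), Jones and Foster (1993)). The end point of this scale is also understood. Infinite-order kernels, such as the sinc kernel, are limited only by the smoothness of $f$, and reach the rate $n^{-1}$ for band-limited densities (Davis (1977), Ibragimov and Khas'minskii (1982), Politis and Romano (1999)). For high orders generated from the Gaussian kernel, see Wand and Schucany (1990) and Ascoli (2018). The main tool in the infinite-order theory is the Fourier transform, which diagonalizes all these estimators at once.

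When $f$ is supported on $[0,\infty)$, the gamma KDE of Chen (2000) is a standard way to avoid boundary bias. It is not a convolution, and it is not minimax for Hölder smoothness above two (Ouimet (2026)). Corrections with MISE of order $O(n^{-8/9})$ were given by Hirukawa and Sakudo (2014) and Igarashi and Kakizawa (2015). Igarashi and Kakizawa (2019), referred to as IK below, reached $O(n^{-4p/(4p+1)})$ for each fixed $p$ by combining the smoothing parameters $\beta/a_1,\dots,\beta/a_p$. They found that some other asymmetric kernels stop improving at a finite order. They left open how to select the $a_k$'s, and what happens for general $p$ when the $a_k$'s merge.

The bounds of IK involve the sum of the absolute weights of the combination. This sum is $2^p-1$ in one of their examples, exceeds $p!$ in the other, and diverges when two $a_k$'s merge. The classical theory of linear combinations of positive operators also keeps the order and the weights bounded (Ditzian and Totik (1987)). Some restriction can be necessary: for the Bernstein operator, closely spaced parameters may make the bias diverge (Jiao and Han (2020)).

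The aim of this paper is to determine how far the additive correction of the gamma KDE can go. The main findings are as follows.

- The size of the weights is irrelevant. One MISE bound, with an absolute constant, holds for all $n$, $p$, $a_k$'s, $\beta$, and all square integrable $f$ (Theorem 3). It comes from an explicit infinite-order gamma kernel, for which the Hankel transform plays the part of the Fourier transform (Theorems 1 and 2).
- With $p=\lceil4\log n\rceil$ and coinciding $a_k$'s, the correction has no saturation. For bounded densities, a data-driven $\beta$ gives rates ranging from $n^{-1/2}$ to $n^{-1}$, according to the smoothness of $f$ (Theorem 7 and Section 4).
- A loss in the constant remains. Over Erlang mixtures, the best correction with nonrandom parameters has asymptotic minimax efficiency exactly $1/\sqrt2$ (Theorem 8).

Nearly parametric rates on $[0,\infty)$ are already available, for certain gamma mixtures, from Laguerre series estimators (Comte and Genon-Catalot (2018)). What is new here is the uniform control of the bias correction, the kernel behind it, and its exact efficiency. The minimax benchmark in Theorem 8 is a counterpart, with exact constant, of the rate found by Kim (2014) for normal mixtures.

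Section 2 introduces the estimators. Section 3 states the results, including the optimal choice of the $a_k$'s for fixed $p$. Section 4 gives examples, and Section 5 comments on the scope. All theorems are proved in the Appendix.

**Notation** The norm and inner product of $L^2=L^2(0,\infty)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\chi_A$ is the indicator of $A$. We write $ISB[\widehat f]=\|E[\widehat f]-f\|^2$ and $IV[\widehat f]=E\|\widehat f-E[\widehat f]\|^2$, so that $MISE=ISB+IV$. The letters $C,c$ denote positive constants, which are absolute unless otherwise stated. As usual, $J_\nu$ and $I_0$ are Bessel functions, and $L_k=L_k^{(0)}$ and $L_k^{(1)}$ are Laguerre polynomials. Their standard properties are taken from Watson (1944) and Szegő (1975).

## 2. Preliminaries

Throughout, $f$ is a density on $[0,\infty)$ that belongs to $L^2$. Further assumptions are stated where they are used.

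### 2.1. Additive estimator

The gamma KDE with smoothing parameter $\beta>0$ is

$$\widehat f_\beta(x)=\frac1n\sum_{i=1}^nK(X_i;x,\beta),\qquad K(s;x,\beta)=\frac{s^{x/\beta}e^{-s/\beta}}{\beta^{x/\beta+1}\Gamma(x/\beta+1)},\qquad x\ge0 .$$

For $p\ge1$ and $\boldsymbol a=(a_1,\dots,a_p)'$ with distinct positive entries, the additive estimator of IK is

$$\widehat f_{\beta,\boldsymbol a}(x)=\sum_{k=1}^pc_k(\boldsymbol a)\widehat f_{\beta/a_k}(x)=\frac1n\sum_{i=1}^nK_{\beta,\boldsymbol a}(X_i;x),\qquad c_k(\boldsymbol a)=\prod_{l\ne k}\frac{a_k}{a_k-a_l}.\tag{1}$$

The parameters $(p,\boldsymbol a,\beta)$ may depend on $n$. They are nonrandom, except in Theorem 7.

Let $\xi_1,\dots,\xi_p$ be independent standard exponential variables, independent of the data, and put

$$U=\frac1\beta\sum_{k=1}^pa_k\xi_k,\qquad N=E[U]=\frac1\beta\sum_{k=1}^pa_k,\qquad p_*=\frac{(\sum_ka_k)^2}{\sum_ka_k^2}.$$

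We write $E_U$ for the expectation over $U$ and an independent copy $U'$. Expanding $\prod_k(1+za_k/\beta)^{-1}$ in partial fractions shows that $U$ has the density

$$\sum_{k=1}^pc_k(\boldsymbol a)\frac\beta{a_k}e^{-\beta u/a_k},\qquad u>0.\tag{2}$$

This formula is classical; see Feller (1968) for related uses in approximation theory. We also put

$$m=E_U[\min(U,U')^{1/2}],\qquad\lambda_{p,\boldsymbol a}=(8\beta/\pi)^{1/2}m.\tag{3}$$

By (2), $\lambda_{p,\boldsymbol a}=\sum_{k,l}c_k(\boldsymbol a)c_l(\boldsymbol a)\{2a_ka_l/(a_k+a_l)\}^{1/2}$, which is the variance constant of IK. Definition (3) extends it continuously to all $\boldsymbol a\in(0,\infty)^p$.

### 2.2. Hankel transform

The transform

$$\mathcal Hg(v)=\int_0^\infty J_0(2\sqrt{sv})g(s)ds$$

is a unitary involution of $L^2$ (Titchmarsh (1948)). We measure smoothness by the tail

$$\Delta_g(v)=\int_v^\infty\{\mathcal Hg(w)\}^2dw .$$

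Our benchmark is the cut-off estimator

$$\widetilde f_v(x)=\frac1n\sum_{i=1}^nh_v(X_i,x),\qquad h_v(s,x)=\int_0^vJ_0(2\sqrt{sw})J_0(2\sqrt{xw})dw .$$

By unitarity,

$$MISE[\widetilde f_v]=\Delta_f(v)+\frac1n\Big\{\int_0^\infty h_v(s,s)f(s)ds-\int_0^v(\mathcal Hf)^2dw\Big\}.\tag{4}$$

Since $h_v(s,s)=s^{-1}\int_0^{vs}J_0^2(2\sqrt r)dr$, the asymptotic formula for $J_0$ gives

$$h_v(s,s)\asymp\min\{v,(v/s)^{1/2}\},\qquad h_v(s,s)\sim\pi^{-1}(v/s)^{1/2}\ \text{ as }vs\to\infty.\tag{5}$$

## 3. Additive bias corrections of arbitrary order

### 3.1. Infinite-order gamma kernel

For $r\ge0$, $0<\omega<\pi$, $s>0$, and $x\ge0$, let

$$j(r)=\frac{J_1(2\sqrt r)}{\sqrt r},\qquad\varphi(\omega)=1-\omega\cot\omega+\log\frac\omega{\sin\omega},$$

$$D=D(x,s)=s-x-x\log(s/x),\qquad R=D+x\varphi(\omega),$$

where $j(0)=1$ and $D(0,s)=s$. We define the infinite-order gamma kernel with cut-off $u>0$, and the associated operator, by

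$$\Pi_u(s;x)=\frac u\pi\int_0^\pi j(uR)d\omega,\qquad\Pi_ug(x)=\int_0^\infty\Pi_u(s;x)g(s)ds.\tag{6}$$

Note that $\Pi_u(s;x)=u\Pi_1(us;ux)$.

**Theorem 1** *For all $p$, $\beta$, and distinct $a_k$'s,*

$$K_{\beta,\boldsymbol a}(s;x)=E_U[\Pi_U(s;x)].\tag{7}$$

*The right-hand side is continuous in $\boldsymbol a\in(0,\infty)^p$. At $\boldsymbol a=\boldsymbol 1=(1,\dots,1)'$ it equals*

$$\sum_{k=0}^{p-1}\frac{(-\beta)^k}{k!}\frac{\partial^k}{\partial\beta^k}K(s;x,\beta)=\frac1{\pi\beta}\int_0^\pi e^{-R/\beta}L^{(1)}_{p-1}(R/\beta)d\omega.\tag{8}$$

From now on, (7) defines $\widehat f_{\beta,\boldsymbol a}$ also when some $a_k$'s coincide. The signed combination (1) is thus a true average of one family of kernels. The next theorem gives the two key properties of this family.

**Theorem 2** (i) *There is an absolute constant $C_0$ such that $\|\Pi_ug\|\le C_0\|g\|$ for all $u>0$ and $g\in L^2$.*

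(ii) *If $g\in L^2$ and $\mathcal Hg=0$ almost everywhere on $(u,\infty)$, then $\Pi_ug=g$.*

*Consequently, $\|\Pi_ug-g\|\le(1+C_0)\Delta_g(u)^{1/2}$ for every $g\in L^2$.*

### 3.2. MISE, uniformly in the order

**Theorem 3** (i) *There is an absolute constant $C$ such that, for all $n$, $p$, $\boldsymbol a$, $\beta$, and all densities $f\in L^2$,*

$$ISB[\widehat f_{\beta,\boldsymbol a}]\le C\{E_U[\Delta_f(U)^{1/2}]\}^2,\qquad IV[\widehat f_{\beta,\boldsymbol a}]\le\frac Cn\int_0^\infty\min\{N,(N/s)^{1/2}\}f(s)ds .$$

(ii) *Let $L>0$. As $N\to\infty$, uniformly in $n$, $p$, $\boldsymbol a$, $\beta$, and densities $f\le L$,*

$$IV[\widehat f_{\beta,\boldsymbol a}]=n^{-1}\beta^{-1/2}\lambda_{p,\boldsymbol a}\int_0^\infty\frac{f(x)}{2\sqrt{\pi x}}dx+o(n^{-1}N^{1/2}).$$

*Moreover, $cN^{1/2}\le\beta^{-1/2}\lambda_{p,\boldsymbol a}\le CN^{1/2}$.*

The effective smoothing parameter is therefore $1/N$, and $\beta$ need not tend to zero.

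**Corollary 4** *$MISE[\widehat f_{\beta,\boldsymbol a}]\to0$ for every bounded density if and only if $N\to\infty$ and $N=o(n^2)$.*

**Corollary 5** *If $p_*\ge4\log n$ (for instance, $\boldsymbol a=\boldsymbol 1$ and $p\ge4\log n$), then, for every $\beta$ and every density $f\in L^2$,*

$$MISE[\widehat f_{\beta,\boldsymbol a}]\le C\{MISE[\widetilde f_{N/2}]+n^{-1}\|f\|^2\}.$$

### 3.3. Selection of $\boldsymbol a$ and $\beta$

For fixed $p$, Theorems 7, 10, and 10′ of IK give the asymptotic MISE, minimized over $\beta$, of the additive estimator and of its Terrell–Scott type analogue. For both estimators, and for every kernel covered by those theorems, it depends on $\boldsymbol a$ only through the factor $(\lambda_{p,\boldsymbol a}^{2p}/\prod_ka_k)^{2/(4p+1)}$.

**Theorem 6** *For every $p$ and $\boldsymbol a\in(0,\infty)^p$, $\ \lambda_{p,\boldsymbol a}^{2p}/\prod_{k=1}^pa_k\ge\lambda_{p,\boldsymbol 1}^{2p}$.*

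Hence the infimum of that factor is reached in the limit $\boldsymbol a\to\boldsymbol 1$. For these two estimators and this criterion, this settles the selection problem in Remark 2 of IK.

To choose $\beta$, we use a penalized projection criterion in the spirit of Birgé and Massart (1997). Let $n\ge4$ and $n_1=\lfloor n/2\rfloor$. Let $\widehat v$ be the smallest minimizer, over $v\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$, of

$$-\frac1{n_1(n_1-1)}\sum_{1\le i\ne i'\le n_1}h_v(X_i,X_{i'})+\frac{v^{1/2}}n.\tag{9}$$

Let $\widehat f^*$ be the estimator $\widehat f_{\beta,\boldsymbol 1}$ computed from the other $n-n_1$ observations, with $p=\lceil4\log n\rceil$ and $\beta=p/(2\widehat v)$. It involves no unknown quantity.

**Theorem 7** *For every $L>0$ there is a constant $C_L$ such that, for all $n\ge4$ and all densities $f\le L$,*

$$MISE[\widehat f^*]\le C_L\inf_{1\le v\le n}\{\Delta_f(v)+n^{-1}v^{1/2}\}.$$

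**Remark 1** Taking the positive part of an estimator cannot increase its MISE (see Remark 3 of IK). All MISE upper bounds in this paper therefore hold for the nonnegative versions as well.

### 3.4. Exact efficiency over Erlang mixtures

Let $e_k(s)=s^ke^{-s}/k!$. For $\theta>0$, let $\mathcal E_\theta$ be the class of densities $\theta^{-1}\sum_{k\ge0}w_ke_k(s/\theta)$, where $(w_k)$ is an arbitrary probability vector. This is a common model for nonnegative data (Lee and Lin (2010)), and it carries no tail restriction.

**Theorem 8** *Fix $\theta>0$, and let $n\to\infty$.*

(i) *With the infimum taken over all estimators,*

$$\inf_{\widehat f}\sup_{f\in\mathcal E_\theta}MISE[\widehat f]\sim\frac1{\theta n}\Big(\frac{\log n}\pi\Big)^{1/2}.$$

(ii) *With the infimum taken over all nonrandom $p\ge1$, $\boldsymbol a\in(0,\infty)^p$, and $\beta>0$,*

$$\inf_{p,\boldsymbol a,\beta}\sup_{f\in\mathcal E_\theta}MISE[\widehat f_{\beta,\boldsymbol a}]\sim\frac1{\theta n}\Big(\frac{2\log n}\pi\Big)^{1/2}.$$

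*The value in* (i) *is attained by $\widetilde f_v$ with $v=\theta^{-1}\log n$. The value in* (ii) *is attained by $\boldsymbol a=\boldsymbol 1$, $p=\lceil(\log n)^2\rceil$, and $\beta=\theta\log n$.*

**Remark 2** The factor $\sqrt2$ has a simple source. At the origin, $\Pi_u(s;0)=h_u(s,0)$, so Hankel frequencies above $u$ are lost there. Away from the origin, $\Pi_u$ has asymptotically the variance of the cut-off $2u$ (compare Lemma A.3 with (5)).

## 4. Examples

In Examples 1–3, $f$ is bounded. By Theorem 7, all the stated rates are attained by the same estimator $\widehat f^*$.

**Example 1** Suppose that $\int_0^\infty v^r(\mathcal Hf)^2dv<\infty$ for some $r\ge1/2$. Then $\Delta_f(v)=O(v^{-r})$, and the MISE is $O(n^{-2r/(2r+1)})$.

If $r$ is an integer and $f$ has $r$ bounded continuous derivatives, it suffices that $\int_0^\infty s^r\{f^{(r)}(s)\}^2ds<\infty$. To see this, take $F\in C_c^\infty(0,\infty)$ and put $g(s)=\int_0^\infty(s/v)^{r/2}J_r(2\sqrt{sv})F(v)dv$. Then $g^{(r)}=\mathcal HF$, and the derivatives of order less than $r$ vanish at zero and decay rapidly at infinity. Also $\|s^{-r/2}g\|=\|v^{-r/2}F\|$, by unitarity of the Hankel transform of order $r$. Hence

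$$|\langle\mathcal Hf,F\rangle|=|\langle f^{(r)},g\rangle|\le\|s^{r/2}f^{(r)}\|\,\|v^{-r/2}F\|,$$

which proves the claim. Even values of $r$ give all the rates of IK simultaneously, without their Hölder and moment conditions.

**Example 2** If $\Delta_f(v)=O(e^{-\kappa v^\gamma})$ for some $\kappa,\gamma>0$, the MISE is $O(n^{-1}(\log n)^{1/(2\gamma)})$. Erlang mixtures satisfy this with $\gamma=1$ (see (A.6)). The densities A and B in the simulations of IK belong to $\mathcal E_3$, and their density C belongs to $\mathcal E_1$. For these three, the rate is $n^{-1}(\log n)^{1/2}$.

**Example 3** If $\mathcal Hf$ has bounded support, the MISE is $O(n^{-1})$. An instance is $f(s)=j^2(s)$. Indeed, $j=\mathcal H\chi_{[0,1]}$, and $\mathcal H$ is the planar Fourier transform of radial functions, with $v$ the squared frequency. Thus $j^2$ integrates to one, and its transform vanishes for $v>4$.

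**Example 4** Keep $\beta$ fixed. For $\boldsymbol a=(1,1/2,\dots,1/p)'$, we have $\sum_k|c_k(\boldsymbol a)|=2^p-1$ and $N\sim\beta^{-1}\log p$. By Corollary 4, the estimator is consistent for all bounded densities exactly when $p\to\infty$ and $\log p=o(n^2)$. For $\boldsymbol a=(1,(p-1)/p,\dots,1/2)'$, we have $c_1(\boldsymbol a)=p!$ but $p_*\ge p/2$, so Corollary 5 applies as soon as $p\ge8\log n$.

## 5. Concluding remarks

### 5.1. Limiting estimator

For $p=3$, the kernel (8) gives the limiting additive estimator in Section 6.1 of IK. Theorems 1–3 show that, for the gamma kernel, this limit exists for every $p$ and obeys the same bounds as (1). The stability proved here is statistical, and formula (1) still suffers from numerical cancellation. The integral in (8) avoids the large weights.

### 5.2. Scope

Except for Theorem 6 and the benchmark in Theorem 8(i), the results concern the additive correction of the gamma KDE. We have not treated growing orders for the beta kernel, for other kernels on $[0,\infty)$, or for multiplicative corrections. The constants in Theorems 2, 3(i), and 7 have not been evaluated.

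## Appendix A.1. Preliminary results

We use the following facts repeatedly:

$$|j(r)|\le\min\{1,C(1+r)^{-3/4}\},\qquad|J_0(2\sqrt r)|\le\min\{1,C(1+r)^{-1/4}\},\qquad j(r)=-\frac d{dr}J_0(2\sqrt r).$$

The inequality $\log y\le2(\sqrt y-1)$ gives

$$D(x,s)\ge(\sqrt s-\sqrt x)^2.\tag{A.1}$$

The product formula for the sine gives $\varphi(\omega)=\sum_{k\ge1}(2+k^{-1})\zeta(2k)(\omega/\pi)^{2k}=\omega^2/2+\cdots$. Hence $\varphi$ and $\varphi'$ increase from $0$ to $\infty$ on $(0,\pi)$, and $\varphi(\omega)\le C/(\pi-\omega)$. We write $Tg(x)=\int_0^\infty K_{\beta,\boldsymbol a}(s;x)g(s)ds$, so that $E[\widehat f_{\beta,\boldsymbol a}]=Tf$.

**Proof of Theorem 1** For $w>0$, take Hankel's loop integral $1/\Gamma(w+1)=(2\pi i)^{-1}\int e^zz^{-w-1}dz$ along the path $z=w(\omega/\sin\omega)e^{i\omega}$, $|\omega|<\pi$. On this path, $e^zz^{-w}=e^ww^{-w}e^{-w\varphi(\omega)}$, and $z^{-1}dz/d\omega$ is $i$ plus an odd function. This yields the known formula (Temme (1996))

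$$\frac{w^we^{-w}}{\Gamma(w+1)}=\frac1\pi\int_0^\pi e^{-w\varphi(\omega)}d\omega .$$

Taking $w=x/\beta$, we obtain $K(s;x,\beta)=(\pi\beta)^{-1}\int_0^\pi e^{-R/\beta}d\omega$, which is also true for $x=0$. Termwise integration of $j(r)=\sum_k(-r)^k/\{k!(k+1)!\}$ gives $\int_0^\infty\beta e^{-\beta u}uj(uR)du=\beta^{-1}e^{-R/\beta}$. Therefore

$$K(s;x,\beta)=\int_0^\infty\beta e^{-\beta u}\Pi_u(s;x)du.\tag{A.2}$$

Now (7) follows from (2). Continuity in $\boldsymbol a$ follows by dominated convergence, since $|\Pi_u|\le u$.

For $\boldsymbol a=\boldsymbol 1$, the density of $U$ is $\beta(\beta u)^{p-1}e^{-\beta u}/(p-1)!$. This equals the telescoping sum $\sum_{k<p}\{(-\beta)^k/k!\}\partial_\beta^k(\beta e^{-\beta u})$, which gives the left-hand side of (8). The right-hand side follows from the classical identity $\int_0^\infty e^{-t}t^pj(ty)dt=(p-1)!\,e^{-y}L_{p-1}^{(1)}(y)$. □

**Lemma A.1** *For all $v>0$, $P[U<v]\le ev/N$. Also, $P[U\le N/2]\le e^{-p_*/8}$ and $cN^{1/2}\le m\le N^{1/2}$.*

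**Proof** For $z>0$,

$$E[e^{-zU}]=\prod_k(1+za_k/\beta)^{-1}\le\min\big[(zN)^{-1},\ \exp\{-zN+z^2N^2/(2p_*)\}\big].$$

Markov's inequality with $z=1/v$ and with $z=p_*/(2N)$ gives the two tail bounds. The first one shows that $\min(U,U')\ge N/(2e)$ with probability at least $1/4$. The upper bound for $m$ is Jensen's inequality. □

**Lemma A.2** *Let $G(s;x)=\sin(2\sqrt D)/(\pi\sqrt{2xD})$, defined by continuity at $s=x$. Then*

(i) $|\Pi_1(s;x)|\le C(1+D)^{-3/4}$ *for $x\ge0$;*

(ii) $|\Pi_1(s;x)-G(s;x)|\le Cx^{-1}(1+D)^{-1/4}$ *for $x>0$.*

**Proof** Part (i) holds because $R\ge D$.

For (ii), let $\nu$ be the density of $\varphi(\omega)$ when $\omega$ is uniform on $(0,\pi)$, so that $\Pi_1(s;x)=\int_0^\infty j(D+xy)\nu(y)dy$. Write $\nu(y)=(\pi\sqrt{2y})^{-1}+\nu_1(y)$. Sonine's integral (Watson (1944), §13.47) states that

$$\int_0^\infty\frac{J_1(\sqrt{z^2+t^2})}{\sqrt{z^2+t^2}}dt=\frac{\sin z}z .$$

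With $y=t^2/(4x)$ and $z=2\sqrt D$, it shows that the first part of $\nu$ contributes exactly $G$.

Next, $\pi\nu_1(\varphi(\omega))=1/\varphi'(\omega)-\{2\varphi(\omega)\}^{-1/2}$. This function extends analytically to $\omega=0$ and vanishes there. Away from zero, it is a difference of two bounded monotone functions that tend to zero at $\pi$. Thus $\nu_1$ has finite total variation, and $\nu_1(0)=\nu_1(\infty)=0$. Integration by parts gives

$$\Big|\int_0^\infty j(D+xy)\nu_1(y)dy\Big|=\frac1x\Big|\int_0^\infty J_0(2\sqrt{D+xy})d\nu_1(y)\Big|\le\frac C{x(1+D)^{1/4}}.\qquad\square$$

**Lemma A.3** *Extend $\Pi_u(s;\cdot)$ by zero to $x<0$, and let $S_{u,s}(x)=\sin\{(2u/s)^{1/2}(x-s)\}/\{\pi(x-s)\}$. Then*

(i) $\|\Pi_u(s;\cdot)\|^2\le C\min\{u,(u/s)^{1/2}\}$;

(ii) $\int_{\mathbb R}\{\Pi_u(s;x)-S_{u,s}(x)\}^2dx=(u/s)^{1/2}\delta(us)$, *where $\delta$ is bounded and $\delta(z)\to0$ as $z\to\infty$.*

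**Proof** By scaling, we may take $u=1$. Note that $\int_{\mathbb R}S_{1,s}^2dx=\pi^{-1}(2/s)^{1/2}$. For $s\le4$, Lemma A.2(i) and (A.1) give $\|\Pi_1(s;\cdot)\|\le C$, which is all that is needed.

Let $s>4$. Lemma A.2 and (A.1) bound $|\Pi_1(s;x)|$ by $Cs^{-3/4}$ for $x\le\sqrt s$, by $C(xs)^{-1/2}$ for $\sqrt s<x<s/2$, and by $C/x$ for $x>2s$. So the integrals of $\Pi_1^2$ and $S_{1,s}^2$ outside $[s/2,2s]$ are $O(s^{-1}\log s)$. The integral of $(\Pi_1-G)^2$ over $[s/2,2s]$ is $O(s^{-1})$.

On that interval, put $x=s+w\sqrt s$. By (A.1), $\sqrt s|G|\le C/(1+|w|)$. For fixed $w$ and $s\to\infty$, we have $D\to w^2/2$, and hence

$$\sqrt s\,G\to\frac{\sin(\sqrt2w)}{\pi w}=\sqrt s\,S_{1,s}(x).$$

Both assertions follow, the second by dominated convergence. □

**Lemma A.4** *Let $|g(s)|\le e^{-\varepsilon s}$ for some $\varepsilon>0$. Then $Tg(0)=E_U[\int_0^U\mathcal Hg(v)dv]$, and $|Tg(x)-Tg(0)|\le C_\varepsilon N^{3/2}x^{1/3}$ for $0<x\le1$.*

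**Proof** The first claim follows from $\Pi_u(s;0)=uj(us)=\int_0^uJ_0(2\sqrt{sv})dv$.

Since $j$ and $j'$ are bounded, $|j(uR)-j(us)|\le C(u|R-s|)^{1/2}$. Here $R-s=x\{\log(x/s)-1+\varphi(\omega)\}$, and $\varphi^{1/2}$ is integrable. Hence

$$|\Pi_u(s;x)-\Pi_u(s;0)|\le Cu^{3/2}x^{1/2}(1+|\log x|+|\log s|)^{1/2}.$$

Integrate against $|g|$, and use $E[U^2]\le2N^2$. □

## Appendix A.2. Proof of Theorem 2

We need an elementary form of the oscillatory integral estimate of Hörmander (1973). The way it is used near the diagonal follows the approach of Phong and Stein (1986). In this section, subscripts $x$ and $s$ denote partial derivatives.

**Lemma A.5** *Let $I,J$ be bounded intervals, and let $\Psi$ and $b$ be smooth real functions on $I\times J$ with*

$$|b|+|J||b_s|\le A,\qquad|\Psi_{xs}|\ge\mu>0,\qquad|J||\Psi_{xss}|\le B|\Psi_{xs}|.$$

*Then the operator $L^2(J)\to L^2(I)$ with kernel $e^{i\Psi}b$ has norm at most $C_BA(|I||J|/\mu)^{1/4}$.*

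**Proof** The product of the operator with its adjoint has the kernel $\int_Je^{i\psi(s)}b(x,s)b(x',s)ds$, where $\psi=\Psi(x,\cdot)-\Psi(x',\cdot)$. Since $\Psi_{xs}$ has constant sign, $|\psi'|\ge\mu|x-x'|$ and $|J||\psi''|\le B|\psi'|$. One integration by parts bounds this kernel by $(4+B)A^2/(\mu|x-x'|)$. It is also at most $A^2|J|$, and hence at most the geometric mean of the two bounds. Schur's test now bounds the squared norm by $C_BA^2(|I||J|/\mu)^{1/2}$. □

**Proof of Theorem 2(i)** The operators $\Pi_u$ are unitarily equivalent under dilation, so we take $u=1$. By Lemma A.2(i), the integral $\Pi_1g(x)$ converges absolutely for $g\in L^2$.

*Step 1: the phase.* Let $\Phi(x,s)=\operatorname{sgn}(s-x)\sqrt{D(x,s)}$. This function is real analytic on $(0,\infty)^2$ and homogeneous of degree $1/2$, and $G=\sin(2\Phi)/(\pi\sqrt{2x}\,\Phi)$. With $\rho=\log(s/x)$, differentiation gives

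$$\Phi_s=\frac1{[2s\{1+q(\rho)\}]^{1/2}},\qquad\Phi_{xs}=\frac{q'(\rho)}{x\sqrt s\,[2\{1+q(\rho)\}]^{3/2}},$$

where

$$q(\rho)=\frac{\sinh\rho-\rho}{\cosh\rho-1}\in(-1,1),\qquad q'(\rho)=\frac{(\rho/2)\coth(\rho/2)-1}{\sinh^2(\rho/2)}>0,$$

with $q(0)=0$ and $q'(0)=1/3$. Thus $\Phi_{xs}>0$ everywhere. For $\rho\ge\log2$, we have $q\ge0$ and $q'\ge ce^{-\rho}$, and both $q'$ and $q''/q'$ are bounded. Hence

$$\Phi_{xs}\ge cs^{-3/2},\qquad s|\Phi_{xss}|\le C\Phi_{xs}\qquad\text{for }s\ge2x.\tag{A.3}$$

*Step 2: dyadic blocks.* Let $B_0=(0,2)$ and $B_k=[2^k,2^{k+1})$ for $k\ge1$. Let $b_{kl}$ be the operator norm of the kernel $\Pi_1$ restricted to $x\in B_k$, $s\in B_l$. We shall prove that

$$b_{kl}\le C(2^{-|k-l|/2}+2^{-|2k-l|/8}).\tag{A.4}$$

The row and column sums of this bound are bounded, so (i) then follows from Schur's test. Three cases lie away from the diagonal.

- If $l\le k-2$, then $s\le x/2$, and Lemma A.2(ii) gives $|\Pi_1|\le C/x$. The Hilbert–Schmidt norm is at most $C2^{(l-k)/2}$.
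- If $l\ge\max(k+2,2k)$, then $s\ge2x$, and Lemma A.2(i) gives $|\Pi_1|\le Cs^{-3/4}$. The Hilbert–Schmidt norm is at most $C2^{(2k-l)/4}$.
- If $k+2\le l<2k$, then $s\ge2x$, $D\asymp s$, and $0<D_s<1$. The Hilbert–Schmidt norm of $\Pi_1-G$ is at most $C2^{(l-2k)/4}$. For $G$, apply Lemma A.5 with $\Psi=\pm2\Phi$ and $b=(xD)^{-1/2}$. We can take $A=C2^{-(k+l)/2}$ and, by (A.3), $\mu=c2^{-3l/2}$. The resulting bound is $C2^{(l-2k)/8}$.

*Step 3: the blocks with $|k-l|\le1$.* For $k\le1$, use $|\Pi_1|\le1$. For $k\ge2$, the Hilbert–Schmidt norm of $\Pi_1-G$ is bounded. After dilation by $2^k$, it remains to bound the operator with kernel

$$\frac{\sin\{\Lambda\Phi(x,s)\}}{\sqrt{2x}\,\Phi(x,s)},\qquad(x,s)\in Q=[1/2,4]^2,\tag{A.5}$$

uniformly in $\Lambda=2^{1+k/2}$. On $Q$, we have $|\Phi|\asymp|s-x|$ and $\Phi_{xs}\ge c$, and the derivatives of $\Phi$ up to the third order are bounded.

At level $t$, divide $[1/2,4]$ into $2^t$ intervals of equal length $\eta_t$. Call two such intervals close if they are equal or adjacent. Let $t_0$ be the first level with $\eta_{t_0}\le\Lambda^{-1/2}$. Then $Q$ is partitioned into squares of two kinds:

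(a) products of two intervals of some level $t\le t_0$ that are not close, but whose parents are close;

(b) products of two close intervals of level $t_0$.

For a given kind and level, each interval occurs as a side of a bounded number of squares. The norm of the sum over these squares is therefore at most $C$ times the largest individual norm.

On a square of kind (a), $|s-x|\asymp\eta_t$. Lemma A.5, with $A=C/\eta_t$ and $\mu=c\Lambda$, gives the bound $C(\Lambda\eta_t^2)^{-1/4}$. The sum of these bounds over $t\le t_0$ is at most $C$.

For kind (b), note that $\Phi(x,x)=0$ and $\Phi_s(x,x)=(2x)^{-1/2}$. So $\Phi=\sqrt{2s}-\sqrt{2x}+O((s-x)^2)$, and (A.5) equals

$$\frac{\sin\{\Lambda(\sqrt{2s}-\sqrt{2x})\}}{s-x}+O(1+\Lambda|s-x|).$$

The first term is a combination of two Hilbert transforms, each conjugated by a multiplication of modulus one. Its norm is at most $\pi$. On a square of kind (b), the second term has Hilbert–Schmidt norm at most $C\eta_{t_0}(1+\Lambda\eta_{t_0})\le C$. This completes the proof of (A.4). □

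**Proof of Theorem 2(ii)** Suppose that $F=\mathcal Hg$ vanishes outside $[0,V]$. Then $g$ has the version

$$g(s)=\sum_{k\ge0}\frac{(-s)^kF_k}{(k!)^2},\qquad F_k=\int_0^Vv^kF(v)dv,\qquad|F_k|\le V^k\int_0^V|F|dv .$$

Fix $x\ge0$. The moments of the gamma distribution give, for $\beta>0$,

$$A(\beta):=\int_0^\infty K(s;x,\beta)g(s)ds=\sum_{k\ge0}\frac{(-1)^kF_k}{(k!)^2}\prod_{l=1}^k(x+l\beta).$$

For complex $\beta$ and $k\ge1$,

$$\prod_{l=1}^k|x+l\beta|\le k!\,(1+|\beta|)^k\prod_{l=1}^k(1+x/l)\le k!\,(1+|\beta|)^k(ek)^x .$$

This justifies the termwise integration. It also shows that the series is an entire function of exponential type at most $V$, with $A(0)=g(x)$.

Put $d(u)=\Pi_ug(x)-g(x)$. Lemma A.2(i) and (A.1) give $\int_0^\infty\Pi_u^2(s;x)ds\le C(u+u^{3/2}\sqrt x)$, so $d$ is bounded by a polynomial. By dominated convergence, $d$ is continuous on $(0,\infty)$. From (A.2) and Fubini's theorem,

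$$\int_0^\infty e^{-\beta u}d(u)du=\frac{A(\beta)-A(0)}\beta$$

for $\beta>0$, and hence for $\operatorname{Re}\beta>0$.

Taking $\beta=1+it$, we see that the Fourier transform of the square integrable function $e^{-u}d(u)\chi_{\{u>0\}}$ extends to an entire function of exponential type at most $V$. By the Paley–Wiener theorem, that function vanishes almost everywhere outside $[-V,V]$. Thus $d(u)=0$ for all $u\ge V$, which proves (ii).

For the last assertion of the theorem, let $g_u=\mathcal H(\chi_{[0,u]}\mathcal Hg)$. Then $\Pi_ug-g=\Pi_u(g-g_u)-(g-g_u)$, and $\|g-g_u\|^2=\Delta_g(u)$. □

## Appendix A.3. Proofs of Theorem 3 and Corollaries 4 and 5

**Proof of Theorem 3** (i) By (7) and Minkowski's inequality, $\|Tf-f\|\le E_U\|\Pi_Uf-f\|$, and Theorem 2 gives the bias bound. Next,

$$n\,IV[\widehat f_{\beta,\boldsymbol a}]=\int_0^\infty\|K_{\beta,\boldsymbol a}(s;\cdot)\|^2f(s)ds-\|Tf\|^2 .$$

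The function $u\mapsto\min\{u^{1/2},(u/s)^{1/4}\}$ is concave. So (7), Lemma A.3(i), and Jensen's inequality give $\|K_{\beta,\boldsymbol a}(s;\cdot)\|^2\le C\min\{N,(N/s)^{1/2}\}$.

(ii) Let $\overline S_s=E_U[S_{U,s}]$. By Plancherel's theorem, $\int_{\mathbb R}S_{u,s}S_{u',s}dx=\pi^{-1}\{2\min(u,u')/s\}^{1/2}$. Hence

$$\int_{\mathbb R}\overline S_s^{\,2}dx=\frac{\sqrt2\,m}{\pi\sqrt s}=\frac{\beta^{-1/2}\lambda_{p,\boldsymbol a}}{2\sqrt{\pi s}} .$$

By Lemma A.3(ii) and the Cauchy–Schwarz inequality, the $L^2(\mathbb R)$ distance between $K_{\beta,\boldsymbol a}(s;\cdot)$ and $\overline S_s$ is at most $(N/s)^{1/4}\{E_U[\delta(Us)]\}^{1/2}$. Lemma A.1 gives $P[Us<\sqrt{Ns}]\le e/\sqrt{Ns}$. So $E_U[\delta(Us)]\le\delta_*(Ns)$ for a fixed bounded nonincreasing function $\delta_*$ with $\delta_*(\infty)=0$.

Since $\|Tf\|^2\le C_0^2L$, the error in the asserted formula for $n\,IV$ is at most

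$$C_0^2L+CN^{1/2}\int_0^\infty\delta_*(Ns)^{1/2}\frac{f(s)}{\sqrt s}ds\le C_0^2L+CN^{1/2}\{L\eta^{1/2}+\eta^{-1/2}\delta_*(N\eta)^{1/2}\}$$

for any $\eta>0$. This is $o(N^{1/2})$, uniformly as stated. The bounds for $\lambda_{p,\boldsymbol a}$ follow from (3) and Lemma A.1. □

**Proof of Corollary 4** If $N\to\infty$, then $U\to\infty$ in probability by Lemma A.1. Also, $\int_0^\infty s^{-1/2}f(s)ds\le2L+1$ when $f\le L$. Sufficiency now follows from Theorem 3(i).

For necessity, take $f(s)=e^{-s}$, for which $\mathcal Hf(v)=e^{-v}$. Lemma A.4 gives $f(0)-Tf(0)=E[e^{-U}]\ge e^{-N}$. If $N$ is bounded along a subsequence, the same lemma shows that the bias stays away from zero on a fixed interval. Thus $N\to\infty$ is necessary. Theorem 3(ii) then forces $N^{1/2}/n\to0$. □

**Proof of Corollary 5** By Lemma A.1,

$$E_U[\Delta_f(U)^{1/2}]\le\Delta_f(N/2)^{1/2}+\|f\|e^{-p_*/8}\le\Delta_f(N/2)^{1/2}+n^{-1/2}\|f\| .$$

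Combine this with Theorem 3(i), (4), and (5). □

## Appendix A.4. Proofs of Theorems 6 and 7

**Proof of Theorem 6** We use a stochastic ordering due to Bock et al. (1987), whose short proof we include. Take $\beta=1$, and let $\alpha_k=\log a_k$. Then

$$P[U\le u]=\int_{\mathbb R^p}\chi_{\{\sum_ke^{\alpha_k+y_k}\le u\}}\prod_k\exp(y_k-e^{y_k})\,dy .$$

The integrand is log-concave in $(\alpha,y)$, and marginals of log-concave functions are log-concave (Prékopa (1973)). So $P[U\le u]$ is a symmetric log-concave function of $\alpha$. It does not decrease when all the $\alpha_k$'s are replaced by their average.

Hence $U$ is stochastically at least as large as $\bar a\sum_k\xi_k$, where $\bar a=(\prod_ka_k)^{1/p}$. By (3), $\lambda_{p,\boldsymbol a}\ge\bar a^{1/2}\lambda_{p,\boldsymbol 1}$. □

**Proof of Theorem 7** In this proof, constants may depend on $L$. Put $\sigma_k=2^{k/2}/n$ and $Q_k=\Delta_f(2^k)+\sigma_k$, and write $\widehat v=2^{\widehat k}$. Conditionally on the first $n_1$ observations, Corollary 5, (4), and (5) bound the MISE of $\widehat f^*$ by $CQ_{\widehat k}$. It suffices to show that $E[Q_{\widehat k}]\le CQ_k$ for each $0\le k\le\lceil\log_2n\rceil$.

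For $1\le l\le\lceil\log_2n\rceil$, let $V=2^l\le2n$ and $h=h_V-h_{V/2}$. Let $\widehat\gamma_l$ be the U-statistic with kernel $h$, based on $X_1,\dots,X_{n_1}$. Its mean is $\gamma_l=\int_{V/2}^V(\mathcal Hf)^2dv$. We claim that

$$E[(\widehat\gamma_l-\gamma_l)^4]\le Cn^{-2}(\gamma_l+\sigma_l)^2 .$$

We use Hoeffding's decomposition. The function $g(s)=E[h(s,X_1)]$ is the projection of $f$ on the frequencies $(V/2,V]$. So $E[g^2(X_1)]\le L\gamma_l$ and $g^2\le V\gamma_l$. The linear part therefore has fourth moment at most $C(n^{-2}+n^{-3}V)\gamma_l^2\le Cn^{-2}\gamma_l^2$.

Next, $|h|\le V$ and $\int_0^\infty h^2(s,x)dx=h(s,s)$. By (5), the degenerate kernel $\bar h(s,x)=h(s,x)-g(s)-g(x)+\gamma_l$ satisfies

$$|\bar h|\le4V,\qquad\sup_sE[\bar h^2(s,X_1)]\le CV,\qquad E[\bar h^2(X_1,X_2)]\le CV^{1/2}.$$

In the fourth moment of $\sum_{i<i'}\bar h(X_i,X_{i'})$, a term vanishes unless each of its indices occurs at least twice. By the Cauchy–Schwarz inequality, the remaining terms with two, three, and four distinct indices contribute at most $Cn^2V^{5/2}$, $Cn^3V^{3/2}$, and $Cn^4V$, respectively. After normalization, the degenerate part has fourth moment at most $Cn^{-4}V=Cn^{-2}\sigma_l^2$. This proves the claim.

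Let $Z=\sum_l(|\widehat\gamma_l-\gamma_l|-\gamma_l/2-\sigma_l/8)_+$. Since $(|y|-t)_+\le y^4/t^3$, the claim gives

$$E[Z]\le C\sum_ln^{-2}\sigma_l^{-1}\le C/n .$$

Finally, $\widehat k$ minimizes (9), and $\sum_{l\le k}\sigma_l\le4\sigma_k$. Hence

$$Q_{\widehat k}\le Q_k+\sum_{\min(k,\widehat k)<l\le\max(k,\widehat k)}|\widehat\gamma_l-\gamma_l|\le Q_k+\frac{Q_k+Q_{\widehat k}}2+Z .$$

Thus $E[Q_{\widehat k}]\le3Q_k+C/n\le CQ_k$. □

## Appendix A.5. Proof of Theorem 8

By rescaling the data and $\beta$, we may take $\theta=1$.

*Step 1: upper bounds.* We have $\mathcal He_k(v)=e^{-v}L_k(v)$, $\int_0^\infty e^{-v}L_k^2(v)dv=1$, and $\int_0^\infty s^{-1/2}e_k(s)ds=\Gamma(k+1/2)/k!\le\sqrt\pi$. By convexity, every $f\in\mathcal E_1$ satisfies

$$f\le1,\qquad\Delta_f(v)\le e^{-v},\qquad\int_0^\infty s^{-1/2}f(s)ds\le\sqrt\pi.\tag{A.6}$$

Together with (4) and (5), this gives the upper bound in (i) for $v=\log n$.

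For the parameters stated for (ii), $N\sim\log n$. Theorem 3(i) gives

$$ISB\le C(E[e^{-U/2}])^2=C\{1+1/(2\log n)\}^{-2p}\le C/n .$$

Theorem 3(ii) and $m\le N^{1/2}$ give $n\,IV\le\{1+o(1)\}(2N/\pi)^{1/2}$, uniformly on $\mathcal E_1$. This is the upper bound in (ii).

*Step 2: perturbations within $\mathcal E_1$.* Fix $\varepsilon\in(0,1/4)$, and put

$$V=(1-2\varepsilon)\log n,\qquad\tau=n^{-1/2+\varepsilon/4},\qquad w_k=(1-\varepsilon)\chi_{\{k=0\}}+\frac\varepsilon{(k+1)(k+2)},\qquad f_0=\sum_kw_ke_k .$$

Jensen's inequality for the Poisson distribution gives $f_0(s)\ge\varepsilon/(s^2+4s+2)$.

Let $\mathcal B$ be the linear span of the functions $e^{-\alpha s}$, $0<\alpha\le\varepsilon$, and fix $b\in\mathcal B$. From here on, constants may depend on $\varepsilon$ and $b$. Define

$$g_v(s)=b(s)J_0(2\sqrt{sv})-\mathcal Hb(v)f_0(s).$$

Then $\int_0^\infty g_v\,ds=0$. The transform of $e^{-\alpha s}$ is $\alpha^{-1}e^{-v/\alpha}$, so $|\mathcal Hb(v)|\le Ce^{-v/\varepsilon}$. The generating function $e^zJ_0(2\sqrt{zy})=\sum_kL_k(y)z^k/k!$ gives

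$$e^{-\alpha s}J_0(2\sqrt{sv})=\sum_k(1-\alpha)^kL_k\Big(\frac v{1-\alpha}\Big)e_k(s).$$

Recall that $|L_k(y)|\le e^{y/2}$ for $y\ge0$, and note that $e^{V/(2-2\varepsilon)}\le n^{1/2-\varepsilon/2}$. So, for $v\le V$, the coefficient of $e_k$ in $g_v$ is at most $Cn^{1/2-\varepsilon/2}w_k$ in absolute value.

Consequently, consider any function

$$f_\eta=f_0+\sum_l\eta_lg_{v_l},\qquad|\eta_l|\le\tau,\quad v_l\le V,\tag{A.7}$$

with $O(\sqrt{\log n})$ terms. For large $n$ it belongs to $\mathcal E_1$, and $f_\eta/f_0\to1$ uniformly in $s$ and $\eta$.

*Step 3: lower bound in (i).* Fix $S>0$, and suppose that $\int_0^Ss^{-1/2}b(s)ds\ne0$. Let the $v_l$'s be the points of $[\sqrt V,V]$ at which $J_0(2\sqrt{Sv})=0$. Their number is $\{1+o(1)\}2\sqrt{SV}/\pi$. The Fourier–Bessel functions $\psi_l(s)=J_0(2\sqrt{sv_l})\chi_{[0,S]}(s)$ are orthogonal in $L^2$.

If $\int_0^\infty s^{-1/2}|\phi(s)|ds<\infty$, then the asymptotic formula for $J_0$, dominated convergence, and the Riemann–Lebesgue lemma give

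$$2\pi\sqrt v\int_0^\infty\phi(s)J_0^2(2\sqrt{sv})ds\to\int_0^\infty s^{-1/2}\phi(s)ds\qquad(v\to\infty).$$

Apply this to $\phi=\chi_{[0,S]}$, $b\chi_{[0,S]}$, and $b^2/f_0$. Writing $\mathcal I_l=\int_0^\infty g_{v_l}^2/f_0\,ds$, we obtain, uniformly in $l$,

$$\mathcal I_l\ge cV^{-1/2},\qquad\frac{\langle g_{v_l},\psi_l\rangle^2}{\|\psi_l\|^2\mathcal I_l}\to\frac{M(b,S)}{2\sqrt S},\qquad M(b,S)=\frac{(\int_0^Ss^{-1/2}b\,ds)^2}{\int_0^\infty s^{-1/2}b^2/f_0\,ds}.$$

In (A.7), give the $\eta_l$'s independent priors with density $\tau^{-1}\cos^2\{\pi\eta/(2\tau)\}$ on $[-\tau,\tau]$. This prior has Fisher information $\pi^2\tau^{-2}=o(n\mathcal I_l)$. Given the other coordinates, $\langle f_\eta,\psi_l\rangle$ is affine in $\eta_l$ with slope $\langle g_{v_l},\psi_l\rangle$, and the sample has information $\{1+o(1)\}n\mathcal I_l$ about $\eta_l$.

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes quadratic risk for this functional from below by the squared slope divided by the sum of the two informations. With Bessel's inequality, it gives, for every estimator,

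$$\sup_{f\in\mathcal E_1}MISE[\widehat f]\ge\{1+o(1)\}\sum_l\frac{\langle g_{v_l},\psi_l\rangle^2}{\|\psi_l\|^2\,n\mathcal I_l}=\{1+o(1)\}\frac{\sqrt V}{\pi n}M(b,S).$$

The space $\mathcal B$ is dense in $L^2(s^{-1/2}f_0^{-1}ds)$. Indeed, if $\phi$ is orthogonal to $\mathcal B$ in that space, the Laplace transform of $s^{-1/2}\phi/f_0$ is analytic in the right half-plane and vanishes on $(0,\varepsilon]$, so $\phi=0$. Let $S\to\infty$, and then let $b\to f_0$ in that space. Then

$$M(b,S)\to\int_0^\infty s^{-1/2}f_0\,ds\ge(1-\varepsilon)\sqrt\pi .$$

Letting $\varepsilon\to0$ proves (i).

*Step 4: lower bound in (ii).* By Step 1, it suffices to consider sequences $(p,\boldsymbol a,\beta)$ whose maximal MISE is at most $n^{-1}\sqrt{\log n}$. Theorem 3(ii), applied to $f=e_0$, then shows that $N=O(\log n)$.

Take $b(s)=e^{-\varepsilon s}$ and $g(s)=e^{-\varepsilon s}J_0(2\sqrt{sV})$. Both densities $f_0\pm\tau g_V$ belong to $\mathcal E_1$, so

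$$\|Tg_V-g_V\|\le\tau^{-1}n^{-1/2}(\log n)^{1/4}.$$

Since $\|g-g_V\|\le Ce^{-V/\varepsilon}$ and $T$ has norm at most $C_0$, it follows that $\|Tg-g\|=O(n^{-c})$.

Weber's integral (Watson (1944), §13.31) gives

$$\mathcal Hg(v)=\varepsilon^{-1}e^{-(V+v)/\varepsilon}I_0(2\sqrt{Vv}/\varepsilon).$$

This is the density of $Y=|\sqrt V+\sqrt\varepsilon\,W|^2$, where $W$ is standard complex normal. We take $Y$ independent of $U$. By Lemma A.4, $g(0)-Tg(0)=P[U<Y]$.

Also, $|g(x)-g(0)|\le(V+1)x$. The same lemma and $N=O(\log n)$ therefore give

$$g(x)-Tg(x)=P[U<Y]+o(1)\qquad\text{uniformly for }0\le x\le(\log n)^{-6}.$$

Hence $P[U<Y]\le(\log n)^3\|Tg-g\|+o(1)\to0$. Since $Y/V\to1$ in probability, $P[U<(1-\varepsilon)V]\to0$.

It follows that $m\ge\{1+o(1)\}\{(1-\varepsilon)V\}^{1/2}$, and in particular $N\to\infty$. Theorem 3(ii), applied to $f=e_0$, now gives

$$n\,IV[\widehat f_{\beta,\boldsymbol a}]=\Big(\frac2\pi\Big)^{1/2}m+o(\sqrt{\log n})\ge\{1+o(1)\}\Big\{\frac{2(1-\varepsilon)(1-2\varepsilon)\log n}\pi\Big\}^{1/2}.$$

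Letting $\varepsilon\to0$ completes the proof. □

## References

Ascoli, R. G. (2018) "Limitations of Richardson extrapolation for kernel density estimation", arXiv:1812.08619.

Birgé, L. and Massart, P. (1997) "From model selection to adaptive estimation", in *Festschrift for Lucien Le Cam*, New York: Springer, 55–87.

Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987) "Inequalities for linear combinations of gamma random variables", *Canadian Journal of Statistics*, 15, 387–395.

Chen, S. X. (2000) "Probability density function estimation using gamma kernels", *Annals of the Institute of Statistical Mathematics*, 52, 471–480.

Comte, F. and Genon-Catalot, V. (2018) "Laguerre and Hermite bases for inverse problems", *Journal of the Korean Statistical Society*, 47, 273–296.

Davis, K. B. (1977) "Mean integrated square error properties of density estimates", *The Annals of Statistics*, 5, 530–535.

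Ditzian, Z. and Totik, V. (1987) *Moduli of Smoothness*, New York: Springer.

Feller, W. (1968) "On Müntz' theorem and completely monotone functions", *The American Mathematical Monthly*, 75, 342–350.

Gill, R. D. and Levit, B. Y. (1995) "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound", *Bernoulli*, 1, 59–79.

Hirukawa, M. and Sakudo, M. (2014) "Nonnegative bias reduction methods for density estimation using asymmetric kernels", *Computational Statistics and Data Analysis*, 75, 112–123.

Hörmander, L. (1973) "Oscillatory integrals and multipliers on $FL^p$", *Arkiv för Matematik*, 11, 1–11.

Ibragimov, I. A. and Khas'minskii, R. Z. (1982) "Estimation of distribution density belonging to a class of entire functions", *Theory of Probability and Its Applications*, 27, 551–562.

Igarashi, G. and Kakizawa, Y. (2015) "Bias corrections for some asymmetric kernel estimators", *Journal of Statistical Planning and Inference*, 159, 37–63.

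Igarashi, G. and Kakizawa, Y. (2019) "Higher-order bias corrections for kernel type density estimators on the unit or semi-infinite interval", Department of Policy and Planning Sciences Discussion Paper Series No. 1358, University of Tsukuba.

Jiao, J. and Han, Y. (2020) "Bias correction with jackknife, bootstrap, and Taylor series", *IEEE Transactions on Information Theory*, 66, 4392–4418.

Jones, M. C. and Foster, P. J. (1993) "Generalized jackknifing and higher order kernels", *Journal of Nonparametric Statistics*, 3, 81–94.

Kim, A. K. H. (2014) "Minimax bounds for estimation of normal mixtures", *Bernoulli*, 20, 1802–1818.

Lee, S. C. K. and Lin, X. S. (2010) "Modeling and evaluating insurance losses via mixtures of Erlang distributions", *North American Actuarial Journal*, 14, 107–130.

Ouimet, F. (2026) "Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target", arXiv:2602.10103.

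Phong, D. H. and Stein, E. M. (1986) "Hilbert integrals, singular integrals, and Radon transforms I", *Acta Mathematica*, 157, 99–157.

Politis, D. N. and Romano, J. P. (1999) "Multivariate density estimation with general flat-top kernels of infinite order", *Journal of Multivariate Analysis*, 68, 1–25.

Prékopa, A. (1973) "On logarithmic concave measures and functions", *Acta Scientiarum Mathematicarum*, 34, 335–343.

Schucany, W. R. and Sommers, J. P. (1977) "Improvement of kernel type density estimators", *Journal of the American Statistical Association*, 72, 420–423.

Szegő, G. (1975) *Orthogonal Polynomials*, 4th ed., Providence: American Mathematical Society.

Temme, N. M. (1996) *Special Functions: An Introduction to the Classical Functions of Mathematical Physics*, New York: Wiley.

Titchmarsh, E. C. (1948) *Introduction to the Theory of Fourier Integrals*, 2nd ed., Oxford: Clarendon Press.

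Wand, M. P. and Schucany, W. R. (1990) "Gaussian-based kernels", *Canadian Journal of Statistics*, 18, 197–204.

Watson, G. N. (1944) *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge: Cambridge University Press.
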